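# Learned Windows for Measuring a Transfer Function and a Noise Spectrum of Any Dynamic Range: A Bounded Number of Records Suffices at Most Frequencies

Claude

*Autonomous unpublished manuscript*

## Overview

Every fixed window has a leakage floor, and a strong enough disturbance will expose it. The best window depends on the unknown noise spectrum. The classical method of learning it needs a number of records proportional to the window length.

We prove that for stationary Gaussian noise a bounded number of records suffices at most frequencies. From $O(\varepsilon^{-5}\log(2/\delta))$ independent records we construct windows of length at most $(1+\varepsilon)m$. At each frequency outside a set of relative size $\varepsilon$, with probability at least $1-\delta$, they pass at most $1+\varepsilon$ times the noise power of the best window of length $m$. Nothing is assumed about the spectrum. The number of records depends neither on $m$ nor on the dynamic range.

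We obtain corresponding results for both measurement tasks. The transfer function of a linear system, excited by random-phase multitone signals and disturbed by independent stationary noise, is measured at most lines almost as accurately as if the noise spectrum were known and the records were somewhat shorter. This part needs no Gaussian assumption. For the band powers of Gaussian noise we give confidence intervals that are valid for every spectrum. On most bands, apart from a small relative error, their length is within a constant factor of the ambiguity left by exact knowledge of $m$ autocorrelation values.

Finally, we show that neither the extra length nor the exceptional frequencies can be avoided.

## 1 Introduction

Repp [1] measures the transfer function of a system together with the spectrum of its output noise. He uses periodic excitation and averages over $L$ windowed records. The difficulty is noise whose spectrum varies over many orders of magnitude, so that power leaks from strong bands into weak ones. His remedy is a family of power-complementary windows with adjustable stopband decay. He observes that the right compromise depends on the spectrum being measured, and settles for windows that suit many spectra.

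This paper asks whether the records can themselves supply the best window, and how many records that takes.

### 1.1 The random processes of the system

The noise $n(k)$ is complex, has mean zero and is wide-sense stationary:
$$\mathrm E\,n(k+\kappa)\overline{n(k)}=\int e^{j\omega\kappa}\,d\sigma(\omega).$$
Here $\sigma$ is an arbitrary finite positive measure on $\mathbb R/2\pi\mathbb Z$. It may have lines, gaps, zeros of any order or a singular part.

A *record* consists of $F$ consecutive samples. "Gaussian" means circular complex Gaussian. Section 4 reduces real and non-circular Gaussian noise to this case.

### 1.2 Structure of the paper

Section 2 introduces the benchmark, the noise power of Capon's minimum-variance window [2], and states the main theorem. By the rule of Reed, Mallett and Brennan [3], learning that window from the sample covariance takes about $2m$ records for a loss of 3 dB.

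Section 3 treats the transfer function with a version of the APES estimator [5]. Section 4 covers real-valued systems and simultaneous measurement. Section 5 treats the noise spectrum.

Section 6 constructs the window, proves the main theorem and compares it with earlier work. It can be read directly after Section 2. Section 7 gives noise processes on which every method fails. Three auxiliary proofs are in the appendix.

### 1.3 Conventions and symbols

For a window $f$, the output on a record $x$, the gain and the noise power are
$$f[x]=\sum_k f(k)x(k),\qquad \tilde f(\omega)=\sum_k f(k)e^{j\omega k},\qquad P(f)=\int|\tilde f|^2d\sigma .$$
The DFT factor is absorbed into $f$, so each frequency has its own window. If $f$ is computed from data, $P(f)$ is the power it passes on a *new* record.

Throughout, $F=m+K-1$ with $m,K\ge1$. A record $x$ defines the $K\times m$ matrix $X(x)=(x(s+k))_{0\le s<K,\;0\le k<m}$. With $e_\omega=(e^{j\omega s})_{0\le s<K}$ and $w\in\mathbb C^m$,
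$$X(e^{j\omega\,\cdot})\,w=\tilde w(\omega)\,e_\omega,\qquad \mathrm E\|X(n)w\|^2=K\,P(w).\tag{1.1}$$

A *frequency set* is either the whole circle or an equidistant grid of $M\ge K$ points on it. The uniform average over it is written $\operatorname{av}$. In both cases
$$\operatorname{av}\,e_\Omega e_\Omega^*=I_K .\tag{1.2}$$
The star denotes the conjugate transpose, $S^+$ the pseudoinverse and $\preceq$ the semidefinite order.

Let $\hat P(f)$ be the mean of $|f[n]|^2$ over $L'$ independent Gaussian records that are independent of $f$. Chernoff's bound for exponential variables gives
$$\Pr\big(|\hat P(f)-P(f)|>\eta P(f)\big)\le 2e^{-L'\eta^2/4},\qquad 0<\eta\le1 .\tag{1.3}$$

## 2 The system model

### 2.1 The records

A linear time-invariant system is excited at the lines $\Omega_\mu=2\pi\mu/M$. In steady state its output records are
$$y_\lambda(k)=\sum_{\mu=0}^{M-1}H(\mu)V_\lambda(\mu)e^{j\Omega_\mu k}+n_\lambda(k),\qquad 0\le k<F,\quad 1\le\lambda\le L.\tag{2.1}$$
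The amplitudes $V_\lambda(\mu)$ are known, and the noise is independent of them. This is the linear, independently disturbed case of [1].

### 2.2 The best window

Define
$$\Lambda_m(\Omega)=\min\{P(w):\ w\in\mathbb C^m,\ \tilde w(\Omega)=1\}.$$
This is the Capon spectrum, or Christoffel function, of $\sigma$. It limits both measurements.

First, suppose that $\sigma$ and all $H(\nu)$ with $\nu\ne\mu$ are known, and that $|V_\lambda(\mu)|=A_\mu$. The best linear unbiased estimate of $H(\mu)$ from $L$ independent records of length $m$ has variance
$$\Lambda_m(\Omega_\mu)/(LA_\mu^2).\tag{2.2}$$
For nonsingular Gaussian noise this is the Cramér–Rao bound.

Second, Gaussian records of length $m$ reveal only the first $m$ autocorrelation values, however many records there are. The following classical fact, proved in Appendix A.1, shows what remains undetermined.

**Lemma 1.** *Suppose the $m\times m$ covariance matrix is nonsingular, and let $I=[a,b)$ be a proper arc. Among positive measures with the same first $m$ autocorrelation values as $\sigma$, the possible masses of $I$ form a set of diameter at least $\max\{\Lambda_m(a),\Lambda_m(b)\}$.*

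No fixed windows stay within a bounded factor of $\Lambda_m$ when $m\ge2$. Add to white noise a tone at a frequency that is neither a line nor a zero of one of the $M$ windows. As its power grows, $P(f)\to\infty$ at every line, while $\Lambda_m(\Omega_\mu)$ stays bounded.

### 2.3 The main result

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon,\delta\le1$, and let*
$$L\ \ge\ c\,\frac FK\,\varepsilon^{-4}\log\frac2\delta$$
*independent Gaussian noise records of length $F$ be given. Without knowledge of $\sigma$, the randomized procedure of Section 6 computes for each $\Omega$ a window $f_\Omega$ of length $F$ with $\tilde f_\Omega(\Omega)=1$.*

*For every $\sigma$ and every frequency set, there is a nonrandom exceptional subset of relative size at most $\varepsilon$. At each $\Omega$ outside it,*
$$\Pr\big(P(f_\Omega)\le(1+\varepsilon)\Lambda_m(\Omega)\big)\ge1-\delta .$$

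The choice $K=\lceil\varepsilon m\rceil$ gives the statement in the overview. In the setting of [1], take $m=NM$ and $K=M$. For fixed $\varepsilon$ and $\delta$, records that are one period longer then suffice, and only $O(N)$ of them are needed.

## 3 Measurement of the transfer function

In this section $K\le M$ and $V_\lambda(\mu)=A_\mu e^{j\varphi_\lambda(\mu)}$ with $A_\mu>0$. All phases are independent and uniform. Each noise record has spectral measure $\sigma$. The records need be neither Gaussian nor independent of one another.

### 3.1 Principle of the measurement

Stack the matrices $X(y_\lambda)$ into an $LK\times m$ matrix $\mathbf Y$, and the matrices $X(n_\lambda)$ into $\mathbf N$. Stack the vectors $V_\lambda(\nu)e_{\Omega_\nu}$ into $v_\nu$, so that $\|v_\nu\|^2=LKA_\nu^2$. By (1.1),
$$\mathbf Yw=\sum_\nu H(\nu)\tilde w(\Omega_\nu)\,v_\nu+\mathbf Nw.\tag{3.1}$$

For line $\mu$, minimize
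$$\frac1{LK}\Big\|\mathbf Yw-\sum_\nu c_\nu v_\nu\Big\|^2$$
over $c\in\mathbb C^M$ and over all $w$ with $\tilde w(\Omega_\mu)=1$. Call the minimum $\hat\Lambda_\mu$, and put $\hat H(\mu)=c_\mu$.

Explicitly, let $\Pi_\mu$ project onto the orthogonal complement of
$$\mathcal U_\mu=\{\mathbf Yw:\tilde w(\Omega_\mu)=0\}+\operatorname{span}\{v_\nu:\nu\ne\mu\}.$$
For any $w$ with unit gain at $\Omega_\mu$,
$$\hat H(\mu)=\frac{v_\mu^*\Pi_\mu\mathbf Yw}{\|\Pi_\mu v_\mu\|^2},\qquad h_\mu:=1-\frac{\|\Pi_\mu v_\mu\|^2}{\|v_\mu\|^2}\in[0,1].$$
If $h_\mu=1$, put $\hat H(\mu)=0$. The number $h_\mu$ is computed from the data.

### 3.2 Variances and confidence regions

**Theorem 2.** *Under the assumptions of this section, for every $\sigma$ and every line, the error $\Delta_\mu=\hat H(\mu)-H(\mu)$ satisfies*
$$\mathrm E\big[(1-h_\mu)^2|\Delta_\mu|^2\big]\le\frac{\Lambda_m(\Omega_\mu)}{LA_\mu^2},\qquad\text{and}\qquad \frac1M\sum_\mu \mathrm E\,h_\mu\le\frac{m+M}{LK}.\tag{3.2}$$
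*Moreover $\mathrm E\hat\Lambda_\mu\le\Lambda_m(\Omega_\mu)$. For $\tau\ge1$, with probability at least $1-\tau e^{1-\tau}$,*
$$(1-h_\mu)\Big(1-h_\mu-\frac\tau L\Big)|\Delta_\mu|^2\le\frac{\tau\hat\Lambda_\mu}{LA_\mu^2}.\tag{3.3}$$

When $LK\gg m+M$, most $h_\mu$ are small, and (3.2) reproduces the bound (2.2). The measurement itself shows which lines are exceptional. Wherever $h_\mu<1-\tau/L$, inequality (3.3) is a confidence circle.

*Proof.* By (3.1), $\mathbf Y$ may be replaced by $\mathbf N$ in the definition of $\mathcal U_\mu$. Let $w$ attain $\Lambda_m(\Omega_\mu)$, and put $r=\Pi_\mu\mathbf Nw$, with blocks $r_\lambda\in\mathbb C^K$. Then $\Pi_\mu$ and $r$ are independent of the phases at line $\mu$, and $\mathrm E\|r\|^2\le LK\Lambda_m(\Omega_\mu)$. Again by (3.1),
$$(1-h_\mu)\,LKA_\mu^2\,\Delta_\mu=v_\mu^*r=\sum_\lambda \alpha_\lambda e^{-j\varphi_\lambda(\mu)},\qquad \alpha_\lambda=A_\mu e_{\Omega_\mu}^*r_\lambda .\tag{3.4}$$
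Averaging the squared modulus over these phases gives $\sum|\alpha_\lambda|^2\le KA_\mu^2\|r\|^2$. This proves the first bound in (3.2).

Let $\Pi$ project onto the span of the columns of $\mathbf N$ and of all $v_\nu$. Its rank is at most $m+M$, and $I-\Pi_\mu\preceq\Pi$. Averaging over the phases at line $\mu$ removes the off-diagonal blocks of $I-\Pi_\mu$, so
$$\mathrm Eh_\mu=\frac1{LK}\,\mathrm E\sum_\lambda e_{\Omega_\mu}^*(I-\Pi_\mu)_{\lambda\lambda}\,e_{\Omega_\mu}\le\frac1{LK}\,\mathrm E\sum_\lambda e_{\Omega_\mu}^*\Pi_{\lambda\lambda}\,e_{\Omega_\mu}.$$
By (1.2), the average of the right side over $\mu$ is $\mathrm E\operatorname{tr}\Pi/(LK)$. This proves the second bound.

The least-squares residual is $r-\Delta_\mu\Pi_\mu v_\mu$, and it is orthogonal to $\Pi_\mu v_\mu$. Hence
$$\|r\|^2=LK\big(\hat\Lambda_\mu+(1-h_\mu)A_\mu^2|\Delta_\mu|^2\big),\tag{3.5}$$
which gives the bound on $\mathrm E\hat\Lambda_\mu$.

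By multinomial expansion, the sum in (3.4) has conditional $2k$-th absolute moment at most $k!\,(\sum|\alpha_\lambda|^2)^k$. Chernoff's bound therefore gives $|v_\mu^*r|^2\le\tau KA_\mu^2\|r\|^2$ with probability at least $1-\tau e^{1-\tau}$. Inserting (3.4) and (3.5) yields (3.3). ∎

## 4 Real-valued systems and simultaneous measurement

For a real system, apply the real and imaginary parts of a complex excitation in two separate records, as in [1], and form $y_1+jy_2$. The combined record has the form (2.1).

If $n_1,n_2$ are independent copies of a real or non-circular Gaussian record, then $(n_1+jn_2)/\sqrt2$ is circular with the same $\sigma$. Our results for Gaussian noise records thus hold in these cases with twice as many records.

To measure $H$ and $\sigma$ together, apply each excitation twice, with independent noise. The $L$ half-sums have noise measure $\sigma/2$. Theorem 2 then gives the bound (2.2) for all $2L$ records. The $L$ differences, divided by $\sqrt2$, are pure noise records.

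## 5 Spectral estimation

### 5.1 Preliminary considerations

Let $M\ge\max\{K,2\}$, $a_\mu=\Omega_\mu-\pi/M$ and $I_\mu=[a_\mu,a_{\mu+1})$. Up to the factor $M$, the band powers $\sigma(I_\mu)$ form the step approximation of the spectrum that [1] sets out to measure. A windowed periodogram estimates a smeared version of them.

The next lemma, proved in Appendix A.2, turns windows at the band edges into bounds for the band powers themselves.

**Lemma 2.** *Let $f_\mu$, with $\mu$ taken modulo $M$, be windows of length $F$ with $\tilde f_\mu(a_\mu)=1$. From them one can construct windows $g_\mu,d_\mu$ of length $F$ such that, at every frequency,*
$$|\tilde g_\mu|^2-|\tilde d_\mu|^2\le\mathbf 1_{I_\mu}\le|\tilde g_\mu|^2,\qquad |\tilde d_\mu|^2\le|\tilde f_\mu|^2+|\tilde f_{\mu+1}|^2,\tag{5.1}$$
$$\sum_\mu\Big(|\tilde g_\mu|^2-\tfrac12|\tilde d_\mu|^2\Big)=1.\tag{5.2}$$

Identity (5.2) takes the place of power complementarity in [1].

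### 5.2 Measured values and confidence intervals

**Theorem 3.** *Let $0<\varepsilon,\delta\le1$. From $O\big((F/K)\varepsilon^{-4}\log(2/\delta)\big)$ independent Gaussian noise records of length $F$, one can compute values $\hat p_\mu$ and intervals $J_\mu\ni\hat p_\mu$ with the following properties for every $\sigma$.*

1. *Given the learned windows, $\sum_\mu\hat p_\mu$ is an unbiased estimate of the total power.*
2. *For every band, $\Pr(\sigma(I_\mu)\in J_\mu)\ge1-\delta$.*
3. *For each band outside a nonrandom set of at most $\varepsilon M$ bands, with probability at least $1-\delta$,*
$$|J_\mu|\le\varepsilon\,\sigma(I_\mu)+(1+\varepsilon)\big(\Lambda_m(a_\mu)+\Lambda_m(a_{\mu+1})\big).$$

Under the hypothesis of Lemma 1, the last term is at most $2(1+\varepsilon)$ times the ambiguity left by infinitely many records of length $m$ of the same noise.

*Proof.* Apply Theorem 1 on the grid of edges, with parameters $\varepsilon/4$ and $\delta/4$. Then apply Lemma 2. Put $\eta=\varepsilon/8$, take $\lceil4\eta^{-2}\log(8/\delta)\rceil$ further records, and set
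$$\hat p_\mu=\hat P(g_\mu)-\tfrac12\hat P(d_\mu),\qquad J_\mu=\Big[\frac{\hat P(g_\mu)}{1+\eta}-\frac{\hat P(d_\mu)}{1-\eta},\ \frac{\hat P(g_\mu)}{1-\eta}\Big].$$
Property 1 follows from (5.2).

By (1.3), both empirical powers have relative error at most $\eta$ with probability at least $1-\delta/2$. On that event, (5.1) gives $\sigma(I_\mu)\in J_\mu$ and
$$|J_\mu|\le\frac{2\eta P(g_\mu)+(1+\eta)P(d_\mu)}{1-\eta}\le\frac{2\eta\,\sigma(I_\mu)+(1+3\eta)P(d_\mu)}{1-\eta}.$$

At most $\varepsilon M/2$ bands have an exceptional edge. For any other band, with probability at least $1-\delta/2$,
$$P(d_\mu)\le(1+\varepsilon/4)\big(\Lambda_m(a_\mu)+\Lambda_m(a_{\mu+1})\big).$$
Finally, $(1+3\eta)/(1-\eta)\le1+4\varepsilon/7$ and $(1+\varepsilon/4)(1+4\varepsilon/7)\le1+\varepsilon$. ∎

## 6 The window sequence

We first construct the window. We then control its behaviour on unseen records, bound its mean noise power and deduce Theorem 1.

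### 6.1 Construction of the window sequence

Let $n_1,n_2,\dots$ be independent Gaussian records, of which the first $L$ are observed. Put
$$X_\lambda=X(n_\lambda),\qquad S_\ell=\sum_{\lambda\le\ell}X_\lambda^*X_\lambda .$$
Fix $\Omega$ and write $e=e_\Omega$.

**Step 1: the number of records.** Independently of the data, draw $\ell\in\{0,\dots,L\}$ with probability
$$\pi_\ell=\frac{2(\ell+1)}{(L+1)(L+2)}.$$

**Step 2: the basic window.** Let $w_\ell$ minimize $w^*S_\ell w$ subject to $\tilde w(\Omega)=1$. Among several minimizers take the one of least norm. Call the minimum $R_\ell$.

**Step 3: the correcting factor.** Put
$$C=I_K-\frac1\ell\sum_{\lambda\le\ell}X_\lambda S_\ell^+X_\lambda^*,\qquad \phi=\frac{e^*Ce}K,\qquad q=\frac{Ce}{K\phi}.$$
For $\ell=0$ take $C=0$, and for $\phi=0$ take $q=e/K$. Define the window by
$$f_\Omega[x]=q^*X(x)\,w_\ell .$$

Thus $f_\Omega$ is the convolution of $\bar q$ and $w_\ell$. It has length $F$ and gain $(q^*e_\omega)\tilde w_\ell(\omega)$, which equals 1 at $\Omega$.

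The matrices $X_\lambda S_\ell^+X_\lambda^*$ are the diagonal blocks of an orthogonal projection of rank at most $m$. Hence, for $\ell\ge1$,
$$0\preceq C\preceq I,\qquad \operatorname{tr}(I-C)\le m/\ell.\tag{6.1}$$

### 6.2 Behaviour on unseen records

The basic window alone can overfit by an unbounded factor (Theorem 5(c)). The following lemma shows that $C$ suppresses the directions in which this happens. For a fixed matrix $Z$, write $\mathcal G(Z)=\mathrm E\,X_1ZX_1^*$.

**Lemma 3.** *Fix $\ell\ge1$. Let $G=\mathcal G(S_\ell^+)$, and let $Q$ project onto $\ker S_\ell$. For every $\sigma$,*
$$\mathrm E\operatorname{tr}(CG)\le\frac m\ell,\qquad CX_{\ell+1}Q=0\quad\text{almost surely.}$$

*Proof.* Stack $X_1,\dots,X_\ell$ into $\mathbf X$. Write $\mathbf X=\sum_i g_iB_i$, with fixed matrices $B_i$ and independent standard circular Gaussian variables $g_i$. For $u>0$ put
$$Z=(\mathbf X^*\mathbf X+uI)^{-1},\qquad \psi_i=\operatorname{tr}(Z\mathbf X^*B_i).$$
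These functions and their first derivatives are bounded, and
$$\sum_i g_i\psi_i=\operatorname{tr}(ZS_\ell)\le m,\qquad \frac{\partial\psi_i}{\partial\bar g_i}=\operatorname{tr}\big((I-\mathbf XZ\mathbf X^*)\,B_iZB_i^*\big).$$

Since the records are independent, $\sum_iB_iZB_i^*$ is block diagonal, with every block equal to $\mathcal G(Z)$. Also $I-\mathbf XZ\mathbf X^*\succeq I-\mathbf XS_\ell^+\mathbf X^*$, and the diagonal blocks of the latter matrix add up to $\ell C$. Gaussian integration by parts, $\mathrm E\,g_i\psi_i=\mathrm E\,\partial\psi_i/\partial\bar g_i$, therefore gives
$$\ell\,\mathrm E\operatorname{tr}\big(C\,\mathcal G(Z)\big)\le m .$$

Now $Z=Q/u+Z_u$, where $Z_u\succeq0$ increases to $S_\ell^+$ as $u\downarrow0$. Monotone convergence gives the first claim.

The term $Q/u$ forces $\operatorname{tr}(C\mathcal G(Q))=0$ almost surely. This trace is the conditional mean of the squared Frobenius norm of $C^{1/2}X_{\ell+1}Q$, which gives the second claim. ∎

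### 6.3 The mean noise power

**Theorem 4.** *For independent Gaussian records and every $\sigma$, there are random variables $t_\Omega\in[0,1]$ such that the windows of Section 6.1 satisfy*
$$\mathrm E\big[(1-t_\Omega)P(f_\Omega)\big]\le\Lambda_m(\Omega)\quad\text{for every }\Omega,\qquad \operatorname{av}\mathrm E\,t_\Omega\le\frac{12F}{LK}.$$

*Proof.* Put
$$b=e^*CGCe/K,\qquad t_\Omega=\min\{1,\,1-\phi+4b\}.$$

*The average of $t_\Omega$.* Fix $\ell\ge1$. By (1.2), (6.1) and Lemma 3,
$$\operatorname{av}(1-\phi)\le\frac m{\ell K},\qquad \mathrm E\operatorname{av}b=\frac{\mathrm E\operatorname{tr}(C^2G)}K\le\frac m{\ell K}.\tag{6.2}$$
With $x=5m/K$, the average of $\mathrm Et_\Omega$ given $\ell$ is at most $\min\{1,x/\ell\}\le(x+1)/(\ell+1)$. The last bound also holds for $\ell=0$. Summing with the weights $\pi_\ell$ gives
$$\operatorname{av}\mathrm Et_\Omega\le\frac{2(x+1)}{L+2}\le\frac{12F}{LK}.$$

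*Adding one record.* For fixed $\ell$ define
$$D_\ell=\|X_{\ell+1}w_{\ell+1}\|^2+\tfrac12\big\|S_\ell^{1/2}(w_{\ell+1}-w_\ell)\big\|^2.$$
Because $w_\ell$ minimizes over an affine set containing $w_{\ell+1}$, the second squared norm equals $w_{\ell+1}^*S_\ell w_{\ell+1}-R_\ell$.

Put $\rho_\ell=\mathrm ER_\ell/(\ell K)$ and $\rho_0=0$. Comparison with the best window gives $\rho_\ell\le\Lambda_m(\Omega)$. The window $w_{\ell+1}$ is symmetric in the first $\ell+1$ records, so each of them contributes $K\rho_{\ell+1}$ to $\mathrm ER_{\ell+1}$. Hence
$$2(\ell+1)\,\mathrm ED_\ell=K\big[(\ell+1)(\ell+2)\rho_{\ell+1}-\ell(\ell+1)\rho_\ell\big].$$
This telescopes:
$$\sum_{\ell=0}^L\pi_\ell\,\mathrm ED_\ell=K\rho_{L+1}\le K\Lambda_m(\Omega).\tag{6.3}$$

*The noise power.* Let $\mathrm E'$ denote expectation over $X=X_{\ell+1}$ alone, and suppose $\phi>0$. Put
$$\zeta=q^*Xw_\ell,\qquad \chi=q^*XS_\ell^+X^*q .$$
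Then $\mathrm E'|\zeta|^2=P(f_\Omega)$ and $\mathrm E'\chi=b/(K\phi^2)$. Also $\|q\|^2\le1/(K\phi)$, since $C^2\preceq C$.

Lemma 3 gives $q^*XQ=0$, so
$$\zeta=q^*Xw_{\ell+1}+q^*X(S_\ell^+)^{1/2}\,S_\ell^{1/2}(w_\ell-w_{\ell+1}).$$
By Cauchy–Schwarz, $|\zeta|^2\le(\|q\|^2+2\chi)D_\ell$. A second application gives
$$P(f_\Omega)^2\le\mathrm E'\big[|\zeta|^2(\|q\|^2+2\chi)\big]\;\mathrm E'D_\ell .$$

The variable $\chi$ is a sum of squared moduli of circular Gaussian variables. For such variables the fourth absolute moment is twice the square of the second. Cauchy–Schwarz, applied term by term, gives $\mathrm E'|\zeta|^2\chi\le2P(f_\Omega)\,\mathrm E'\chi$. Consequently
$$P(f_\Omega)\le\frac{\phi+4b}{K\phi^2}\,\mathrm E'D_\ell .$$

Since $(\phi-4b)(\phi+4b)\le\phi^2$, we obtain $(1-t_\Omega)P(f_\Omega)\le\mathrm E'D_\ell/K$. This also holds when $\phi=0$, for then $t_\Omega=1$. Now apply (6.3). ∎

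### 6.4 Proof of Theorem 1

Put $\eta=\varepsilon/8$. Run the construction on $J=\lceil4\eta^{-1}\log(2/\delta)\rceil$ independent batches of $\lceil48F/(K\varepsilon\eta^2)\rceil$ records each.

Call $\Omega$ exceptional if $\mathrm Et_\Omega>\eta^2/4$. By Theorem 4 and Markov's inequality, the exceptional set has relative size at most $\varepsilon$. At any other frequency, Markov's inequality gives
$$\Pr\big((1-t_\Omega)P(f_\Omega)\le(1+\eta)\Lambda_m(\Omega)\big)\ge\frac\eta2,\qquad \Pr(t_\Omega>\eta)\le\frac\eta4 .$$
So each batch yields $P(f_\Omega)\le\frac{1+\eta}{1-\eta}\Lambda_m(\Omega)$ with probability at least $\eta/4$. Some batch does so with probability at least $1-\delta/2$.

Take $\lceil4\eta^{-2}\log(4J/\delta)\rceil$ further records and select the candidate with the smallest $\hat P$. By (1.3), all $J$ empirical powers have relative error at most $\eta$ with probability at least $1-\delta/2$. When both events occur, the selected window exceeds $\Lambda_m(\Omega)$ by a factor of at most
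$$\Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+\varepsilon .$$
The total number of records is $O((F/K)\varepsilon^{-4}\log(2/\delta))$. ∎

### 6.5 Remarks on the window sequences

**A single record.** Take $\ell=1$. Cauchy–Schwarz and Lemma 3 give $P(f_\Omega)\le R_1b/(K\phi^2)$ when $\phi>0$. Let $\Omega$ be uniform on the circle, and apply Markov's inequality to $R_1$, $b$ and $1-\phi$, using (6.2). With probability at least $1-2\delta-2m/K$,
$$P(f_\Omega)\le4\delta^{-2}\,\frac mK\,\Lambda_m(\Omega).$$
Thus one long record already gives the averaging gain of order $m/K$ familiar from white noise, without any mixing assumption.

**Prescribed zeros.** On a grid, Step 2 may be restricted to any nonempty affine set of unit-gain windows. The proofs are unchanged if $\Lambda_m$ is minimized over the same set. Step 3 preserves zeros. Hence the zero condition (2.27) of [1] can be imposed when $m\ge M$.

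**Several dimensions.** Let the basic window be supported on a set of $m$ points in $\mathbb Z^D$, and let the shifts range over a set of $K$ points. Let a record be observed on the sum of these sets. Then (1.1) and (1.2) hold on the $D$-dimensional torus, and so do Theorems 1 and 4.

### 6.6 Other window sequences and earlier results

**Fixed windows.** These include the windows of [1]. The finite-sample bounds of Lamperski [9] for classical spectral estimators scale with the maximum of the spectral density.

**Sample-matrix inversion.** The law of [3] holds for every nonsingular covariance and every frequency, but needs $L\ge m$. See [4] for recent information bounds on finite training.

**Toeplitz covariance estimation.** Eldar, Li, Musco and Musco [8] need only polylogarithmically many records. Their error is relative to the largest eigenvalue, so its direct use for $\Lambda_m$ costs a power of the condition number. Tian and Yao [10] obtain relative accuracy under regularity assumptions on the spectrum.

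**Smoothed Capon and APES filters.** Step 2 is Capon's window with spatial smoothing [7]. The estimator of Section 3 is a multi-record, multitone form of APES. Its analysis in [6] is asymptotic, for a fixed spectrum.

**Bounds on band power.** Bounds of Chebyshev–Markov–Stieltjes type take the autocorrelation values as given. See Karlsson and Georgiou [11] and the work of Lang and Marzetta discussed there.

**Borrowed ideas.** The integration by parts in Lemma 3 is of the kind used for Wishart matrices by Stein and Haff [12]. Combining leverages with exchangeability goes back at least to Forster and Warmuth [13]. Appendix A.2 follows the Laguerre–Pólya method of Holt and Vaaler [14] and its periodic form [15].

To our knowledge, the correcting factor of Step 3 is new. So are guarantees of this kind with a number of records independent of both the dimension and the condition number.

## 7 Noise processes on which every method fails

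The preceding theorems allow extra length and exceptional frequencies. We now show that both are needed.

Allow any known, non-adaptive excitation in (2.1). Allow any randomized estimator of $H(\mu)$, even one that is told all other values of $H$.

**Theorem 5.** *Fix $\Gamma,\delta>0$ and a set $\mathcal J$ of lines. Assume one of the following:*

- *(a) $2LK<m$;*
- *(b) $2L|\mathcal J|<m$, with $K$ arbitrary.*

*For any such estimators there are values $H$ and a Gaussian noise, with independent records and nonsingular covariance, such that*
$$\Pr\big(|\hat H(\mu)-H(\mu)|^2\le\Gamma\Lambda_m(\Omega_\mu)\big)\le\delta\qquad\text{for all }\mu\in\mathcal J .$$
*If (a) or (b) holds with $L+1$ in place of $L$, the same conclusion holds for the events $P(f_\mu)\le\Gamma\Lambda_m(\Omega_\mu)$. Here the $f_\mu$ are any unit-gain windows of length $F$ learned from $L$ noise records.*

- *(c) If $2(L+1)<m$ and the learned windows have length $m$, the conclusion for windows holds at all lines, however long the records are.*

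By (a), the requirement that $LK$ be at least of order $m$ is sharp. For $K=M\le m$, Theorems 2 and 4 leave $O(m/L)$ exceptional lines at any fixed accuracy. Part (b) forces $\min\{M,\lfloor(m-1)/(2L+2)\rfloor\}$ of them. By (c), Step 3 cannot be omitted.

The proof uses the following lemma, proved in Appendix A.3.

**Lemma 4.** *Let $\gamma(\xi)$ be either $(e^{j\xi k})_{0\le k<r+K}$ or $(\xi^k)_{0\le k<r+K}$. Let $\xi_1,\dots,\xi_r$ be uniform on an interval shorter than $2\pi$, and let the $g_{i\lambda}$ be standard Gaussian, all independent. If $r\ge2LK$, the $L$ vectors $\sum_ig_{i\lambda}\gamma(\xi_i)$ have a joint density.*

*Proof of Theorem 5.* We draw $\sigma$ at random and take the $H(\mu)$ to be independent standard Gaussian variables. It suffices to show that each averaged probability tends to zero with a parameter $s\downarrow0$. Their sum over $\mathcal J$ is then at most $\delta$ for some fixed $\sigma$ and $H$. Constants below do not depend on $s$ or on the random frequencies.

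We use one observation repeatedly. If $H(\mu)$ and a vector $z$ have a joint density given the excitation $V$, then dominated convergence gives
$$\mathrm E\,\sup_{c\in\mathbb C}\Pr\big(|H(\mu)-c|\le\tau\ \big|\ z,V\big)\to0\qquad(\tau\to0).\tag{7.1}$$

*(a)* The noise consists of white noise of power $s$ and $r=m-1$ Gaussian tones of unit power. The tone frequencies are drawn from a closed arc containing no line. The window that annihilates these tones shows $\Lambda_m(\Omega_\mu)=O(s)$.

Let $z$ be the data with the white noise and the other lines removed. Since $r+K=F$, Lemma 4 shows that $(H(\mu),z)$ has a joint density. Its law does not depend on $s$. The estimator is a randomized function of $z$ and $V$, so (7.1) applies.

*(b)* Put $r=2L$. For each $\mu\in\mathcal J$, place unit-power Gaussian tones at $\Omega_\mu+s\xi_{\mu i}$, $1\le i\le r$, with $\xi_{\mu i}$ uniform on $(1,2)$. Add white noise of power $s^{2r+1}$.

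The monic polynomial vanishing at all these tones has degree below $m$ and bounded coefficients. Its modulus at each line of $\mathcal J$ is at least a constant times $s^r$. Hence $\Lambda_m(\Omega_\mu)=O(s)$.

Fix $\mu\in\mathcal J$. In the tones near $\Omega_\mu$, replace $e^{js\xi k}$ by its Taylor polynomial of degree $r$ in $\xi$. Given all variables except the white noise, this changes the data by $O(s^{r+1})$. The white noise has standard deviation $s^{r+1/2}$, so the joint law changes by $o(1)$ in total variation.

The modified data depend on $H(\mu)$ and on these tones only through
$$z_\lambda=H(\mu)V_\lambda(\mu)\gamma(0)+\sum_ig_{i\lambda}\gamma(\xi_{\mu i}),\qquad\gamma(\xi)=(1,\xi,\dots,\xi^r).$$
Apply Lemma 4 with $K=1$, and then (7.1).

*Windows.* Take $L+1$ records and excite only the last, with unit amplitudes. Learn $f_\mu$ from the first $L$ records. Apply it to the last record after subtracting the other lines. Given $f_\mu$, the error of this estimator is Gaussian with variance $P(f_\mu)$. Its squared modulus is at most $P(f_\mu)$ with probability at least $1-e^{-1}$. The claim for windows thus follows from the claim for estimators.

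*(c)* Use one cluster as in (b), now with $r=m-1$ tones at $\omega_0+s\xi_i$, where $\omega_0$ is not a line. Then $\Lambda_m(\Omega_\mu)=O(s^{2r+1})$ at every line.

Suppose $w\in\mathbb C^m$ has unit gain at $\Omega_\mu$ and $P(w)\le\Gamma\Lambda_m(\Omega_\mu)$. Then $\|w\|=O(1)$ and $\tilde w(\omega_0+s\xi_i)=O(s^{r+1/2})$.

Let $s^rp(\xi)$ be the Taylor polynomial of degree $r$ of $\tilde w(\omega_0+s\xi)$. It follows that $p(\xi_i)=O(\sqrt s)$. The derivatives of $\tilde w$ at $\omega_0$ up to order $r$ determine $w$, and $\|w\|\ge m^{-1/2}$. So the coefficient vector of $p$ has norm bounded below.

Put $z_\lambda=\sum_ig_{i\lambda}\gamma(\xi_i)$ for $\lambda\le L+1$, the last being auxiliary. Up to $o(1)$ in total variation, $p$ is a randomized function of $z_1,\dots,z_L$. On the event above, $\sum_i g_{i,L+1}p(\xi_i)$ is of order $\sqrt s$ in probability. Thus, apart from an event of probability $o(1)$, $z_{L+1}$ lies within $s^{1/4}$ of the hyperplane defined by $p$.

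By Lemma 4, $z_{L+1}$ has a conditional density given $z_1,\dots,z_L$. Under a fixed density, the mass of a slab tends to zero with its width, uniformly in its direction. Dominated convergence completes the proof. ∎

## 8 Summary and outlook

For stationary Gaussian noise, a number of records that depends only on the accuracy, the confidence level and the ratio $F/K$ suffices to match the best window of length $m$ at most frequencies. The dynamic range of the noise does not enter. The same benchmark $\Lambda_m$ governs the transfer function and the band powers, and both come with confidence regions valid at every line or band.

The results assume noise independent of the excitation, so they do not cover the nonlinear distortions also considered in [1]. They also assume exact arithmetic. The constants and the power of $\varepsilon$ in Theorem 1 have not been optimized. The exact number of exceptional lines for $K\ll M$ remains open.

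## Appendix

### A.1 On the ambiguity of the band power (Lemma 1)

Let $0<c<\Lambda_m(a)$. The Toeplitz form $P(w)-c|\tilde w(a)|^2$ is positive definite on $\mathbb C^m$. By the Carathéodory–Toeplitz theorem, every positive semidefinite Toeplitz form is represented by a positive measure. Hence our form equals $\eta\|w\|^2+\int|\tilde w|^2d\nu$ for some $\eta>0$ and $\nu\ge0$.

With $\mathcal D(\omega)=\sum_{|k|<m}e^{jk\omega}$, put
$$\sigma_s=\nu+c\,\delta_{a+s}+\big(\eta+c\,\mathcal D(\omega-a)-c\,\mathcal D(\omega-a-s)\big)\frac{d\omega}{2\pi}.$$
For small $|s|$ this measure is positive, and it has the same first $m$ autocorrelation values as $\sigma$. As $s\downarrow0$, we have $\sigma_s(I)-\sigma_{-s}(I)\to c$. The same argument applies at $b$. ∎

### A.2 On the construction of the band windows (Lemma 2)

*Real zeros.* Fix one window $f$ with $\tilde f(a)=1$, and put $n=F-1$. Reflecting zeros in the unit circle gives a polynomial $p$ of degree at most $n$, without zeros in the open unit disc, such that $p(1)=1$ and $|p(e^{jx})|=|\tilde f(a+x)|$.

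Let $p^\#(z)=z^n\overline{p(1/\bar z)}$. Then $p^\#/p$ is a finite Blaschke product with value 1 at $z=1$, so it omits $-1$ in the open disc. Define
$$A(z)=\tfrac12e^{-jnz/2}(p+p^\#)(e^{jz}),\qquad B(z)=A(z)^2\Big(\frac{\sin(z/2)}{z/2}\Big)^2.$$
The function $A$ is real on the real axis, has only real zeros, and satisfies $A(0)=1$ and $|A(x)|\le|\tilde f(a+x)|$. The function $B$ has exponential type at most $F$. On the real axis $0\le B(x)=O(x^{-2})$, and
$$\sum_{k\in\mathbb Z}B(x+2\pi k)=A(x)^2\le|\tilde f(a+x)|^2.\tag{A.1}$$

*One edge.* Up to a constant, $A$ is a product of factors $\sin((z-c_i)/2)$ with real $c_i$. By the sine product, $B$ is a locally uniform limit of polynomials $\prod_i(1-z/x_i)$ with real $x_i\neq0$.

Each $1/(1-jy/x_i)$ is the characteristic function of a scaled exponential variable. By Lévy's continuity theorem, $1/B(jy)=\mathrm Ee^{jyT}$ for some real random variable $T$. Put
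$$U(z)=\begin{cases}B(z)\,\mathrm Ee^{z\max(T,0)},&\operatorname{Re}z\le0,\\[2pt] 1+B(z)\big(1-\mathrm Ee^{z\min(T,0)}\big),&\operatorname{Re}z\ge0.\end{cases}$$
The two expressions agree on the imaginary axis, because $e^{z\max(T,0)}+e^{z\min(T,0)}=1+e^{zT}$. By Morera's theorem $U$ is entire. Since $|U|\le1+2|B|$, its type is at most $F$. On the real axis,
$$U(x)-B(x)\le\mathbf 1_{x\ge0}\le U(x).$$

*One band.* Let $U_\mu,B_\mu$ be these functions for $f_\mu$, shifted to the edge $a_\mu$, for all $\mu\in\mathbb Z$. Put
$$u_\mu=U_\mu-U_{\mu+1}+B_{\mu+1},\qquad \beta_\mu=B_\mu+B_{\mu+1}.$$
On the real line,
$$u_\mu-\beta_\mu\le\mathbf 1_{[a_\mu,a_{\mu+1})}\le u_\mu .$$
Both $u_\mu$ and $\beta_\mu$ are nonnegative, are $O(x^{-2})$ and have type at most $F$. By the Paley–Wiener theorem and continuity, their Fourier transforms vanish outside $(-F,F)$.

Their $2\pi$-periodizations are therefore nonnegative trigonometric polynomials of degree at most $F-1$. By the Fejér–Riesz theorem, these equal $|\tilde g_\mu|^2$ and $|\tilde d_\mu|^2$ for windows of length $F$. Together with (A.1), this gives (5.1).

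Finally,
$$u_\mu-\tfrac12\beta_\mu=(U_\mu-\tfrac12B_\mu)-(U_{\mu+1}-\tfrac12B_{\mu+1}).$$
The sum over all $\mu\in\mathbb Z$ telescopes to 1, which is (5.2). ∎

### A.3 On tones with random frequencies (Lemma 4)

The map $(\xi,g)\mapsto(\sum_ig_{i\lambda}\gamma(\xi_i))_{\lambda\le L}$ is real analytic on a connected domain. It suffices to find one point where its differential is onto. The differential is then onto almost everywhere, and preimages of null sets are null.

Take distinct $\xi_i$, and let $\mathcal E=\operatorname{span}\{\gamma(\xi_i)\}$. This space has codimension $K$. The derivatives in $g$ span $\mathcal E$ in each record. By Hermite interpolation, any $K$ of the vectors $\gamma'(\xi_i)$ form a complex basis modulo $\mathcal E$.

Assign two groups of $K$ indices to each record $\lambda$, with all $2L$ groups disjoint. Put $g_{i\lambda}=1$ on its first group, $g_{i\lambda}=e^{j\alpha}$ on its second, and $g_{i\lambda}=0$ otherwise. The derivatives in these $2K$ real variables $\xi_i$ affect only record $\lambda$.

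Let the invertible matrix $B_\lambda$ express the second basis in terms of the first. The $2K$ derivatives span the quotient over $\mathbb R$ exactly when
$$\det\big(e^{j\alpha}B_\lambda-e^{-j\alpha}\overline{B_\lambda}\big)\ne0 .$$
This determinant is a trigonometric polynomial in $\alpha$ with leading coefficient $\det B_\lambda\ne0$. Hence almost every $\alpha$ works for all records at once. ∎
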